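# Asymptotic Solution of Arbitrary Order for a Cheap Control Game under Constant-Rank Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a finite-horizon zero-sum linear-quadratic differential game in which the minimizer's control has a small weight $\varepsilon^2$ and the cost of the fast state is only positive semi-definite. Glizer and Turetsky obtained an approximate-saddle point with error $O(\varepsilon^2)$ when the unpenalized fast variables do not enter the slow dynamics. For $C^\infty$ data, we replace this restriction by constant-rank conditions, which hold in their case and in every time-invariant game. Under these conditions, the game's Riccati equation is solvable for small $\varepsilon$ if and only if a reduced $\varepsilon$-free Riccati equation is solvable. In that case, we construct approximate-saddle points of every order of accuracy and expand the game value in fractional powers of $\varepsilon$.

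## 1. Introduction

This paper deals with a zero-sum linear-quadratic differential game in which the control of the minimizer is cheap: its cost is multiplied by $\varepsilon^2$, where $\varepsilon>0$ is small. The state consists of a slow variable $x$ and a fast variable $y$. The running cost of $y$ is non-zero, but it may be degenerate.

The non-degenerate case is treated in Glizer and Kelis (2022). The work closest to ours is Glizer and Turetsky (2026), cited below as GT. There the cost of $y$ is degenerate, but the unpenalized part of $y$ is assumed not to enter the equation for $x$. For $C^1$ data and a solvable reduced Riccati equation, Theorems 5.2 and 5.3 of GT give feedback controls whose outcome and guaranteed results are within $O(\varepsilon^2)$ of the game value.

We allow the unpenalized variables to drive $x$. Several time scales $\varepsilon^{1/k}$, $k\le q$, can then appear, where $q$ is an integer computed from the data. In GT, $q=1$. We assume that the data are $C^\infty$ and that certain matrices have constant rank. The rank conditions hold under the structural assumption of GT and in all time-invariant games. Under these hypotheses we prove the following.

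1. The game's Riccati equation is solvable for all small $\varepsilon$ if and only if a reduced Riccati equation is solvable (Theorem 4.4).
2. In the solvable case, for each $N\ge3$, finitely many $\varepsilon$-free linear problems yield an approximate-saddle point with error $O(\varepsilon^{2N-4})$ (Theorem 5.1).
3. In the same case, the matrix of the game value has a complete expansion in fractional powers of $\varepsilon$. Its first correction has exactly the order $\varepsilon^{1/q}$ (Theorem 5.3).

For continuous data, without rank conditions, we give a less explicit solvability criterion and prove that it implies convergence of the value (Theorem 3.2). An example shows that statement 3 can fail without the rank conditions.

Several of our tools have known origins. Fractional time scales in one-player cheap control problems were studied by O'Malley and Jameson (1975, 1977), Sannuti and Wason (1985), and Saberi and Sannuti (1987). Guerra and Sarychev (2009) related the order of singularity to the growth of minimizing sequences. Our normal form is a time-varying version of the special coordinate basis of Sannuti and Saberi (1987), built in the spirit of the structure algorithm of Silverman (1969). Formal block diagonalization is classical (Wasow, 1965). Cheap and singular time-invariant games were studied by Petersen (1986) and Stoorvogel (1991). Amato and Pironti (1995) used reduced Riccati equations in a singular finite-horizon $H_\infty$ problem.

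Our notation is as follows: (I) $\|\cdot\|$ is the Euclidean norm; (II) $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the $L^2$ and uniform norms on the time interval in question, and $\|v\|_G^2=\int v^TGv\,dt$; (III) "smooth" means $C^\infty$; (IV) an inclusion of a matrix in a subspace refers to its columns; (V) $c$ denotes positive constants independent of $\varepsilon$; (VI) blocks of dimension zero are omitted.

## 2. Problem Statement

### 2.1 Game Formulation

Let $z=\operatorname{col}(x,y)$ with $x\in\mathbb R^n$, $y\in\mathbb R^m$. The dynamics is
$$\dot z=A(t)z+Bu+C(t)v,\qquad t\in[0,t_f],\quad z(0)=z_0,\tag{1}$$
$$A=\begin{bmatrix}A_1&A_2\\A_3&A_4\end{bmatrix},\qquad B=\begin{bmatrix}0\\I_m\end{bmatrix}.$$
The control $u$ minimizes, and the control $v$ maximizes, the functional
$$J(u,v)=z^T(t_f)Fz(t_f)+\int_0^{t_f}\big[z^TD(t)z+\varepsilon^2\|u\|^2-v^TG(t)v\big]dt.\tag{2}$$
Here $F=\operatorname{diag}(F_1,0)\ge0$, $D=\operatorname{diag}(D_1,D_2)\ge0$, $D_2(t)\ne0$ and $G(t)>0$. All coefficients are continuous. As in GT, this game is called the Cheap Control Differential Game (CCDG).

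*Remark 1.* In GT,
$$D_2(t)=\operatorname{diag}(\Lambda(t),0),\qquad \Lambda(t)>0.\tag{3}$$
Accordingly, $y=\operatorname{col}(y_1,y_2)$ and $A_2=[\bar A_2,\bar A_3]$. The structural assumption of GT, called A2 there, is $\bar A_3\equiv0$.

### 2.2 Main Definitions

We use the definitions of GT. Feedback controls $u(z,t)$, $v(z,t)$ are measurable in $t$ and locally Lipschitz in $z$, uniformly in $t$. A pair of them is *admissible* if, for each $z_0$, it generates a unique trajectory on $[0,t_f]$, along which both controls are square integrable.

The *guaranteed results* are $J_u(u;z_0)=\sup_vJ(u,v)$ and $J_v(v;z_0)=\inf_uJ(u,v)$, taken over admissible pairs. A pair is a *saddle point* if its two guaranteed results agree for all $z_0$. Their common value is the *value* of the game.

### 2.3 Objectives of the Paper

Without assuming $\bar A_3\equiv0$, we aim: (I) to characterize solvability of the game's Riccati equation for small $\varepsilon$; (II) to approximate the saddle point and the value to any prescribed order.

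## 3. Solvability Condition of the CCDG

Put $S_u=\varepsilon^{-2}BB^T$, $S_v=CG^{-1}C^T$ and $S=S_u-S_v$. Consider the problem
$$\dot K=-KA-A^TK+KSK-D,\qquad K(t_f)=F.\tag{4}$$

**A1.** For the given $\varepsilon>0$, problem (4) has a solution $K(t,\varepsilon)$ on $[0,t_f]$.

Let $u^*=-\varepsilon^{-2}B^TKz$ and $v^*=G^{-1}C^TKz$. For arbitrary controls, put $\alpha=\varepsilon(u-u^*)$ and $\beta=v-v^*$. Wherever $K$ exists,
$$\dot z=(A-SK)z+\varepsilon^{-1}B\alpha+C\beta,\tag{5}$$
$$\frac{d}{dt}(z^TKz)+z^TDz+\varepsilon^2\|u\|^2-v^TGv=\|\alpha\|^2-\beta^TG\beta.\tag{6}$$
Under A1, integration gives
$$J(u,v)=J_\varepsilon^*+\|\alpha\|_2^2-\|\beta\|_G^2,\qquad J_\varepsilon^*=z_0^TK(0,\varepsilon)z_0.\tag{7}$$
Hence $(u^*,v^*)$ is a saddle point and $J_\varepsilon^*$ is the value. Along its trajectory, $X=\operatorname{col}(z,p)$ with $p=Kz$ satisfies
$$\dot X=\mathcal HX,\qquad \mathcal H=\begin{bmatrix}A&-S\\-D&-A^T\end{bmatrix}.\tag{8}$$

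For $\varepsilon\ge0$, an initial condition $z(t)=z_*$ and an open-loop control $v\in L^2$, define
$$\Psi_\varepsilon(t;z_*,v)=\inf_{u\in L^2}\Big\{z^T(t_f)Fz(t_f)+\int_t^{t_f}\big[z^TDz+\varepsilon^2\|u\|^2\big]ds\Big\}.$$
This is the squared distance, in a Hilbert space, from a bounded linear image of $(z_*,v)$ to a subspace. It is therefore a continuous non-negative quadratic form in $(z_*,v)$. It decreases to $\Psi_0$ as $\varepsilon\downarrow0$. Consider the condition

**(C$_\varepsilon$)** There is $\kappa\in(0,1)$ such that $\Psi_\varepsilon(t;0,v)\le(1-\kappa)\|v\|_G^2$ for all $t\in[0,t_f]$ and $v\in L^2[t,t_f]$.

The next lemma is classical in substance (cf. Bernhard, 1979). Its proof does not use the special form of $B$.

**Lemma 3.1.** For $\varepsilon>0$, A1 is equivalent to (C$_\varepsilon$). If they hold, then $0\le K\le(c/\kappa)I$ and
$$z_*^TK(t,\varepsilon)z_*=\max_v\big[\Psi_\varepsilon(t;z_*,v)-\|v\|_G^2\big].\tag{9}$$
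The maximum is attained at the realization of $v^*$ along the saddle-point trajectory.

**Proof.** Suppose $K$ exists on $[t,t_f]$. Given $v$, choose $u$ so that $\alpha=0$. By (6),
$$\Psi_\varepsilon(t;z_*,v)-\|v\|_G^2\le z_*^TKz_*-\|\beta\|_G^2.\tag{10}$$
If also $\beta=0$, then (8) shows that $u$ is a stationary point of the convex functional defining $\Psi_\varepsilon$. Equality then holds in (10), which proves (9).

Under A1, take $z_*=0$ and $\alpha=0$. Equation (5) and $v=\beta+G^{-1}C^TKz$ give $\kappa\|v\|_G^2\le\|\beta\|_G^2$ for some $\kappa\in(0,1)$ independent of $t$. Thus (10) implies (C$_\varepsilon$).

Conversely, assume (C$_\varepsilon$). Taking $u=0$ shows that $\Psi_\varepsilon(t;z_*,0)\le c\|z_*\|^2$. On the interval of existence of $K$, (9) and the triangle inequality for $\sqrt{\Psi_\varepsilon}$ give
$$0\le z_*^TKz_*\le\max_{s\ge0}\big[(\sqrt c\,\|z_*\|+\sqrt{1-\kappa}\,s)^2-s^2\big]=c\|z_*\|^2/\kappa.$$
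So $K$ cannot blow up. ∎

**Theorem 3.2.** The following are equivalent: (a) A1 holds for some $\varepsilon>0$; (b) A1 holds for all small $\varepsilon>0$; (c) condition (C$_0$) holds.

In this case, $K(t,\varepsilon)$ is bounded uniformly in $t$ and small $\varepsilon$. The functional $\Psi_0(0;z_0,v)-\|v\|_G^2$ attains its maximum $J_0^*$ at a unique $\bar v$, and
$$\Delta_\varepsilon\le J_\varepsilon^*-J_0^*\le(1+o(1))\Delta_\varepsilon,\qquad \Delta_\varepsilon=(\Psi_\varepsilon-\Psi_0)(0;z_0,\bar v)\to0.\tag{11}$$

**Proof.** Clearly (b) implies (a). By Lemma 3.1 and $\Psi_0\le\Psi_\varepsilon$, (a) implies (c).

Let $\varepsilon_j\to0$, $t_j\to t$, and $v_j\to v$ weakly in $L^2[0,t_f]$. For a fixed $u\in L^2[0,t_f]$, consider the trajectories starting from zero at $t_j$, extended by zero to the left. They converge pointwise and boundedly. Passing to the limit in the cost and then minimizing over $u$ gives
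$$\limsup_j\Psi_{\varepsilon_j}(t_j;0,v_j)\le\Psi_0(t;0,v).\tag{12}$$

Assume (C$_0$) with constant $\kappa$. If (C$_\varepsilon$) with constant $\kappa/2$ failed along a sequence $\varepsilon_j\to0$, there would be $t_j$ and $v_j$ with $\|v_j\|_G=1$ and $\Psi_{\varepsilon_j}(t_j;0,v_j)>1-\kappa/2$. Extending $v_j$ by zero and passing to a subsequence contradicts (12). Lemma 3.1 now gives (b) and the uniform bound.

The same compactness argument, together with weak lower semicontinuity of $\Psi_0$, shows that
$$\theta_\varepsilon=\sup_{\|v\|_G\le1}(\Psi_\varepsilon-\Psi_0)(0;0,v)\to0.$$
By (C$_0$), the functional $\Psi_0(0;z_0,v)-\|v\|_G^2$ is strongly concave. It has a unique maximizer $\bar v$ and does not exceed $J_0^*-\kappa\|v-\bar v\|_G^2$. Since $\Psi_\varepsilon-\Psi_0$ is a non-negative quadratic form, (9) gives
$$\Delta_\varepsilon\le J_\varepsilon^*-J_0^*\le\max_{s\ge0}\big[(\sqrt{\Delta_\varepsilon}+\sqrt{\theta_\varepsilon}\,s)^2-\kappa s^2\big]=\frac{\kappa\Delta_\varepsilon}{\kappa-\theta_\varepsilon}.\qquad∎$$

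## 4. Asymptotic Solution of the Terminal-Value Problem (4)

From now on we assume:

**B1.** The functions $A$, $C$, $D$, $G$ are smooth on $[0,t_f]$.

We use repeatedly that the range and the kernel of a smooth matrix function of constant rank on an interval have smooth orthonormal bases (Doležal, 1964).

### 4.1 Transformation of the Game

We sort the directions of $u$ by the number of integrations after which they affect the running state cost.

Write $\partial=d/dt$ and $\nabla f=Af-\dot f$. A *chain of length $j$* is a differential operator $\mathcal F=f_1+f_2\partial+\dots+f_j\partial^{j-1}$ whose coefficients are smooth matrices with $n+m$ rows and satisfy
$$f_j\in\operatorname{im}B;\qquad Df_i=0,\quad \nabla f_i-f_{i-1}\in\operatorname{im}B\quad(2\le i\le j).\tag{13}$$
We call $f_1$ its *head*. Conditions (13) say exactly that the operators $D\mathcal F$ and $[I_n,0](\partial-A)\mathcal F$ have order zero. Hence sums of chains are chains. So is the composition $\mathcal F\circ\Gamma$ with multiplication by a smooth matrix $\Gamma$, and its head $\tilde f_1$ satisfies $D\tilde f_1=Df_1\Gamma$.

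Start with $\mathcal F_1=B$. Step $j$ takes a chain $\mathcal F_j$ of length $j$, with head $f$, and proceeds as follows.

(i) Using the chains $\mathcal E_k$ from the earlier steps, put
$$\mathcal G_j=\mathcal F_j-\sum_{k<j}\mathcal E_k\circ\big(\Lambda_k^{-1}e_{k,1}^TDf\big).$$
Let $g$ be the head of $\mathcal G_j$, and let $r_j(t)=\operatorname{rank}g^TDg$.

(ii) If $r_j$ is constant, choose a smooth orthogonal matrix $[V_1,V_2]$ with $\operatorname{im}V_2=\ker g^TDg$. Take $V_2=I$ if $r_j=0$. Put
$$\mathcal E_j=\mathcal G_j\circ V_1=\sum_{i=1}^je_{j,i}\partial^{i-1},\qquad \Lambda_j=e_{j,1}^TDe_{j,1}>0.$$

(iii) The head $h$ of $\mathcal G_j\circ V_2$ satisfies $Dh=0$, because $D\ge0$. Hence
$$\mathcal F_{j+1}=\nabla h+\mathcal G_j\circ V_2\circ\partial$$
is a chain of length $j+1$.

Step $j$ reduces the number of columns by $r_j$. Thus the set $\mathbb K=\{k:r_k>0\}$ is finite. It contains $1$, since $D_2\ne0$. Put $q=\max\mathbb K$. By (i) and induction,
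$$e_{k,1}^TDe_{j,1}=0\qquad(k\ne j).\tag{14}$$
For $k\in\mathbb K$ we have $e_{k,k}=BU_k$, and for $j>q$ the leading coefficient of $\mathcal F_j$ is $BU_\infty$. By construction, the matrices $U_k$ and $U_\infty$ together form an orthogonal $m\times m$ matrix.

A step $j>q$ changes only the first $q$ coefficients, then shifts all coefficients and adds a new head. Therefore the $i$-th coefficient of $\mathcal F_j$, counted from the leading one, does not depend on $j\ge q+i$. Denote it by $b_i$. Then
$$b_1=BU_\infty,\qquad Db_i=0,\qquad \nabla b_i-b_{i+1}\in\operatorname{im}B.\tag{15}$$
Let $\mathcal Z(t)$ be the span of the columns of all $b_i(t)$.

**B2.** The ranks $r_j(t)$, $j\ge1$, and the dimension of $\mathcal Z(t)$ are constant on $[0,t_f]$.

**Proposition 4.1.** Under B1, assumption B2 holds in each of the following cases:

(a) $A$ and $D$ are constant;

(b) (3) holds and $\operatorname{rank}\bar A_3\equiv\operatorname{rank}\bar A_3^TD_1\bar A_3\equiv r$.

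In case (b), $q=1$ if $r=0$, which is assumption A2 of GT, and $q=2$ if $r>0$.

**Proof.** In case (a), all matrices in the construction can be chosen constant.

In case (b), let $\mathcal Y=\{z:x=0,\ y_1=0\}$. Step 1 gives $e_{1,1}=\operatorname{col}(0,I,0)$ and $h=\operatorname{col}(0,0,I)$. At step 2, the $x$- and $y_1$-blocks of $g$ are $\bar A_3$ and $0$. So $r_2=r$, $\bar A_3V_2=0$, and again $h\in\mathcal Y$.

Let $j\ge3$, and suppose that the preceding $h$ lies in $\mathcal Y$. Then the $x$-block of $g$ lies in $\operatorname{im}\bar A_3$. Since $g$ is $D$-orthogonal to $e_{1,1}$ and $e_{2,1}$, it follows that $g\in\mathcal Y$. Hence $r_j=0$ and $h=g\in\mathcal Y$.

Each $b_i$ is a former $h$, up to a multiple of $e_{2,2}$, so $b_i\in\mathcal Y$. By (15), its $y_2$-block lies in $\ker\bar A_3$. Thus $\mathcal Z=\operatorname{im}b_1$, which has constant dimension. ∎

**Lemma 4.2.** Let B1 and B2 hold. Write $u=\sum_{k\in\mathbb K}U_ku_k+U_\infty u_\infty$. There is a smooth invertible change of state $z=W(t)\operatorname{col}(\eta,\xi,\zeta)$, where $\xi$ has blocks $\xi_{k,i}\in\mathbb R^{r_k}$ ($k\in\mathbb K$, $1\le i\le k$), such that, with $a=\operatorname{col}(\xi_{k,1})_{k\in\mathbb K}$,
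$$\begin{aligned}
\dot\eta&=A_\eta\eta+B_\eta a+C_\eta v,\\
\dot\xi_{k,i}&=\xi_{k,i+1}+L_{k,i}a+C_{k,i}v\qquad(i<k),\\
\dot\xi_{k,k}&=u_k+E_kz+C_{k,k}v,\\
\dot\zeta&=A_\zeta\zeta+B_\zeta u_\infty+E_\zeta\operatorname{col}(\eta,\xi)+C_\zeta v.
\end{aligned}\tag{16}$$
All coefficients are smooth, and
$$z^TDz=\eta^TD_\eta\eta+a^T\Lambda_{\rm r}a,\qquad D_\eta\ge0,\quad \Lambda_{\rm r}=\operatorname{diag}(\Lambda_k).$$
The pair $(A_\zeta,B_\zeta)$ is controllable on every subinterval of positive length.

**Proof.** By compactness and B2, finitely many $b_i$ span $\mathcal Z(t)$ for all $t$. So $\mathcal Z$ has a smooth basis $e_\zeta$, which is a smooth combination of these $b_i$. By (15), $De_\zeta=0$ and $\nabla e_\zeta\in\mathcal Z+\operatorname{im}B$.

We construct, by induction on $i$, smooth matrices $\ell_{k,i}$ such that
$$\ell_{k,i}e_{k,i}=I,\qquad \ell_{k,i}e_{k',i'}=0\ \text{ for }(k',i')\ne(k,i),\qquad \ell_{k,i}e_\zeta=0.\tag{17}$$
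By (13) and (14), we can take $\ell_{k,1}=\Lambda_k^{-1}e_{k,1}^TD$.

Suppose $\ell_{k,i}$ is constructed and $i<k$. The space $\operatorname{im}B$ is spanned by the $e_{k',k'}$ and $b_1$, so $\ell_{k,i}B=0$. Put $\ell=\dot\ell_{k,i}+\ell_{k,i}A$. Whenever $\ell_{k,i}e$ is constant, we have $\ell e=\ell_{k,i}\nabla e$. Hence $\ell e_\zeta=0$, and $\ell e_{k',i'}=\ell_{k,i}e_{k',i'-1}$ for $i'\ge2$. Therefore
$$\ell_{k,i+1}=\ell-\sum_{k'}(\ell e_{k',1})\ell_{k',1}\tag{18}$$
satisfies (17).

Complete $e_\zeta$ by smooth columns $e_\eta$ to a basis of the common kernel of all $\ell_{k,i}$. Put $W=[e_\eta,(e_{k,i}),e_\zeta]$. By (17), $W$ is invertible and the $\ell_{k,i}$ are block rows of $W^{-1}$. Denote the other block rows by $\ell_\eta$ and $\ell_\zeta$.

The second equation of (16) follows from (18). The first follows because $\ell_\eta$ annihilates $B$, $\nabla e_\zeta$ and $\nabla e_{k,i}$ for $i\ge2$. The control terms in the last two equations follow from $BU_k=e_{k,k}$ and $BU_\infty\in\mathcal Z$. The formula for the cost follows from (13), (14), $De_\zeta=0$ and $e_{k,1}^TDe_\eta=\Lambda_k\ell_{k,1}e_\eta=0$.

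Finally, put $\hat b_i=\ell_\zeta b_i$. By (15), $\hat b_1=B_\zeta$ and $(A_\zeta-\partial)\hat b_i-\hat b_{i+1}\in\operatorname{im}B_\zeta$. Suppose a row vector satisfies $\dot\psi=-\psi A_\zeta$ and $\psi B_\zeta\equiv0$ on an interval. Successive differentiation gives $\psi\hat b_i\equiv0$ for all $i$, so $\psi=0$. This proves controllability. ∎

### 4.2 Formal Asymptotic Solution of Arbitrary Order

Let B1 and B2 hold. We construct the approximation of $K$ from the linear system (8). Let $\nu$ be the least common multiple of the elements of $\mathbb K$. Fix an integer $N\ge1$ and put
$$\mu=\varepsilon^{1/\nu},\qquad \omega_k=\varepsilon^{-1/k},\qquad \rho=N+7.$$

*Scaling.* Substitute $z=W\Sigma_1\hat z$ and $p=W^{-T}\Sigma_2\hat p$ into (8). The diagonal matrices $\Sigma_1$, $\Sigma_2$ have the following weights.

| block | $\eta$ | $\xi_{k,i}$ | $\zeta$ |
|---|---|---|---|
| $\Sigma_1$ | $1$ | $\omega_k^{i-1}$ | $\varepsilon^{-1}$ |
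| $\Sigma_2$ | $1$ | $\omega_k^{-i}$ | $\varepsilon$ |

Mark the game's matrices in the coordinates (16) by a check. Then
$$\begin{aligned}
\Sigma_1\Sigma_2\,d\hat z/dt&=(\Sigma_2\check A\Sigma_1)\hat z-(\check B\check B^T-\Sigma_2\check S_v\Sigma_2)\hat p,\\
\Sigma_1\Sigma_2\,d\hat p/dt&=-\check D\hat z-(\Sigma_2\check A\Sigma_1)^T\hat p.
\end{aligned}$$
The matrix $\Sigma_1\Sigma_2$ equals $1$ on the $\eta$- and $\zeta$-blocks, which we call slow. It equals $1/\omega_k$ on the $\xi_{k,i}$-blocks, which we call fast.

By (16), the right-hand sides are polynomial in $\mu$. Between fast variables, the terms $\xi_{k,i+1}$ keep the weight $1$. The terms $L_{k,i}a$ get the weight $\omega_k^{-i}$, and the terms $E_kz$ get the weights $\varepsilon\omega_{k'}^{i'-1}$. These last two kinds of weights are positive powers of $\mu$, as are the weights of the fast part of $\check S_v$.

At $\mu=0$, the fast part therefore splits into the systems, indexed by $k\in\mathbb K$,
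$$\xi_i'=\xi_{i+1}\ (i<k),\quad \xi_k'=-p_k,\quad p_1'=-\Lambda_k\xi_1,\quad p_i'=-p_{i-1}\ (i>1).\tag{19}$$
The eigenvalues $s$ of (19) satisfy $\det\big((-1)^ks^{2k}I+\Lambda_k(t)\big)=0$. None lies on the imaginary axis. Hence the stable and unstable subspaces of (19) have smooth bases.

Let $Q(t)$ reorder the variables and pass to these bases. Put
$$X=\mathcal S\hat X,\qquad \mathcal S=\operatorname{diag}(W\Sigma_1,W^{-T}\Sigma_2)\,Q.$$
Then (8) becomes
$$d\hat X/dt=\Omega M(t,\mu)\hat X,\qquad \Omega=\operatorname{diag}(\mu^{-\nu_\gamma}I).$$
The blocks $\gamma$ are, in this order: the slow block $0$, the stable blocks $(k,-)$, and the unstable blocks $(k,+)$. Here $\nu_0=0$ and $\nu_{(k,\pm)}=\nu/k$. The matrix $M$ is smooth in $t$ and polynomial in $\mu$. The derivative of $Q$ contributes only $O(\mu)$ to $M$. So the fast part of $M(t,0)$ is block diagonal, with blocks $H_\gamma(t)$, where $H_{(k,-)}$ and $-H_{(k,+)}$ are Hurwitz.

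*Separation of the time scales.* We seek formal series $T=\sum\mu^jT^{[j]}(t)$ and $\Theta=\operatorname{diag}(\Theta_\gamma)=\sum\mu^j\Theta^{[j]}(t)$ such that $T_{\gamma\gamma}=I$ and $\dot T+T\Omega\Theta=\Omega MT$. In blocks,
$$\mu^{\nu_\gamma}\dot T_{\gamma\lambda}+\mu^{\nu_\gamma-\nu_\lambda}T_{\gamma\lambda}\Theta_\lambda=(MT)_{\gamma\lambda}.\tag{20}$$
If $\nu_\gamma<\nu_\lambda$, multiply (20) by $\mu^{\nu_\lambda-\nu_\gamma}$ before equating powers.

At order zero, take $T^{[0]}_{\gamma0}=-H_\gamma^{-1}M_{\gamma0}(t,0)$ for $\gamma\ne0$, and let all other off-diagonal blocks vanish. Then $T^{[0]}$ is invertible, and $\Theta_\lambda^{[0]}=H_\lambda$ for $\lambda\ne0$. At order $j\ge1$, the equations with $\gamma\ne\lambda$ are
$$\begin{aligned}
T^{[j]}_{\gamma\lambda}H_\lambda&=\cdots&&(\nu_\gamma<\nu_\lambda),\\
T^{[j]}_{\gamma\lambda}H_\lambda-H_\gamma T^{[j]}_{\gamma\lambda}&=M_{\gamma0}(t,0)T^{[j]}_{0\lambda}+\cdots&&(\nu_\gamma=\nu_\lambda),\\
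-H_\gamma T^{[j]}_{\gamma\lambda}&=M_{\gamma0}(t,0)T^{[j]}_{0\lambda}+\cdots&&(\nu_\gamma>\nu_\lambda).
\end{aligned}$$
The dots involve only $M$, the coefficients of $T$ and $\Theta$ of orders below $j$, and their derivatives. Taken in this order, the equations have unique smooth solutions. In the second one, this is because the spectra of $H_\gamma$ and $H_\lambda$ lie in opposite half-planes. Equation (20) with $\gamma=\lambda$ then gives $\Theta_\lambda^{[j]}$.

From now on, $T$ and $\Theta$ denote the sums over $j<\nu\rho$. Put $\mathcal T=\mathcal ST$, with block rows $\mathcal T_z$ and $\mathcal T_p$. Since $\Omega=O(\varepsilon^{-1})$, we have, uniformly in $t$ for small $\varepsilon$,
$$\dot T+T\Omega\Theta-\Omega MT=O(\varepsilon^{\rho-1}),\qquad \mathcal S,\ \mathcal T,\ \mathcal T^{-1}=O(\varepsilon^{-1}),\qquad \mathcal T_p=O(1).\tag{21}$$

*Outer and boundary-layer terms.* Consider the decoupled system $\dot Z=\Omega\Theta Z$. Let $Y_0(t)$ and $Y_{k,+}(t)$ be the transition matrices of its blocks $0$ and $(k,+)$ from $t_f$ to $t$. Let $Y_{k,-}(t)$ be that of the block $(k,-)$ from $t$ to $t_f$. All equal $I$ at $t=t_f$. With the stretched times $\tau_k=\omega_k(t-t_f)\le0$,
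$$\begin{aligned}
dY_0/dt&=\Theta_0(t,\mu)Y_0,\\
dY_{k,+}/d\tau_k&=\Theta_{(k,+)}(t_f+\mu^{\nu/k}\tau_k,\mu)\,Y_{k,+},\\
dY_{k,-}/d\tau_k&=-Y_{k,-}\,\Theta_{(k,-)}(t_f+\mu^{\nu/k}\tau_k,\mu).
\end{aligned}\tag{22}$$
Expand these equations and their solutions in powers of $\mu$, and retain the powers below $\nu\rho$. The coefficients solve linear $\varepsilon$-free problems. In the fast blocks, these problems have constant matrices, and their forcing terms are earlier coefficients multiplied by polynomials in $\tau_k$. So the fast coefficients decay exponentially as $\tau_k\to-\infty$.

Put $Y_\pm=\operatorname{diag}(Y_{k,\pm})$ and
$$Y^{\rm L}=\operatorname{diag}(Y_0,I,Y_+),\qquad Y^{\rm R}=\operatorname{diag}(I,Y_-,I),$$
$$R(t)=\begin{bmatrix}\mathcal T_z(t)\,Y^{\rm L}(t)\\ \big(\mathcal T_p(t_f)-F\mathcal T_z(t_f)\big)Y^{\rm R}(t)\end{bmatrix}.$$
A subscript $N$ means that $Y_0$ and $Y_\pm$ are replaced by their truncated expansions. The asymptotic solution of (4) is
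$$K_N(t,\varepsilon)=\mathcal T_p(t)\,Y_N^{\rm L}(t)\,R_N^{-1}(t)\begin{bmatrix}I_{n+m}\\0\end{bmatrix}.\tag{23}$$
Invertibility of $R_N$ is addressed in Lemma 4.6.

### 4.3 Reduced Differential Game

Define $F_{\rm r}\ge0$ by
$$\eta^TF_{\rm r}\eta=\min\{z^TFz:\ \ell_\eta(t_f)z=\eta\}.$$
The Reduced Differential Game (RDG) has the first equation of (16) as its dynamics, $a$ as the minimizer's control, and the functional
$$\eta^T(t_f)F_{\rm r}\eta(t_f)+\int_0^{t_f}\big[\eta^TD_\eta\eta+a^T\Lambda_{\rm r}a-v^TGv\big]dt.$$
Its Riccati problem is
$$\dot P=-PA_\eta-A_\eta^TP+P\big(B_\eta\Lambda_{\rm r}^{-1}B_\eta^T-C_\eta G^{-1}C_\eta^T\big)P-D_\eta,\qquad P(t_f)=F_{\rm r}.\tag{24}$$

**B3.** Problem (24) has a solution on $[0,t_f]$.

If $\eta$ is absent, B3 holds trivially. In the setting of GT one can take $(\eta,\xi,\zeta)=(x,y_1,y_2)$. Then $F_{\rm r}=F_1$, and B3 is their assumption A4.

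Let $\Psi_{\rm r}(t;\eta_*,v)$ be the analogue of $\Psi_\varepsilon$ for the RDG, that is, the minimum over $a$ of the non-negative part of its functional on $[t,t_f]$.

**Lemma 4.3.** Let B1 and B2 hold, let $t<t_f$, and put $\eta_*=\ell_\eta(t)z_*$. Then $\Psi_0(t;z_*,v)=\Psi_{\rm r}(t;\eta_*,v)$ for all $v\in L^2$. If $v$ is smooth, then for small $\varepsilon$
$$\Psi_\varepsilon(t;z_*,v)\le\Psi_{\rm r}(t;\eta_*,v)+c\,\varepsilon^{1/q},\tag{25}$$
where $c$ may depend on $t$, $z_*$ and $v$.

**Proof.** Lemma 4.2 and the definition of $F_{\rm r}$ give $\Psi_0\ge\Psi_{\rm r}$. Both forms are continuous in $v$, so it suffices to prove (25).

Let $(\bar a,\bar\eta)$ attain $\Psi_{\rm r}$. These functions are smooth, because their linear optimality system has smooth coefficients and forcing. Let $(\bar\eta(t_f),\xi^f,\zeta^f)$ be the coordinates of a point that attains the minimum defining $F_{\rm r}$.

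Introduce the controls $w_k=u_k+E_kz$. The $\xi$-equations in (16) then involve neither $\eta$ nor $\zeta$. Setting $a=\bar a$ and solving them successively for $\xi_{k,2},\dots,\xi_{k,k},w_k$ gives a smooth solution $(\bar\xi,\bar w)$.

We now correct its end values. Put $\omega=\varepsilon^{-1/q}$ and consider the two end intervals of $[t,t_f]$ of length $1/\omega$. Stretch time by $\omega$, and use the variables $\omega^{1-i}\xi_{k,i}$ and $\omega^{-k}w_k$. The $\xi$-system with $v=0$ becomes an $O(1/\omega)$ perturbation of chains of integrators on a unit interval. Its controllability Gramian therefore has a uniformly bounded inverse. Hence we can add to $(\bar\xi,\bar w)$ corrections supported in the end intervals so that $\xi$ starts at its prescribed value and ends at $\xi^f$. On these intervals, $\xi_{k,i}=O(\omega^{i-1})$ and $w_k=O(\omega^k)$.

The difference $a-\bar a$ is bounded and vanishes outside the end intervals. Thus $\|\eta-\bar\eta\|_\infty=O(1/\omega)$. Also, $\|\xi\|_2+\|w\|_2=O(\omega^{q-1/2})$. By controllability of $(A_\zeta,B_\zeta)$ on $[t,t_f]$, we can choose $u_\infty$ so that $\zeta(t_f)=\zeta^f$ and $\|u_\infty\|_2+\|\zeta\|_2=O(\omega^{q-1/2})$.

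With $u_k=w_k-E_kz$, we obtain $\varepsilon^2\|u\|_2^2=O(1/\omega)$. The running state cost and the terminal cost differ from those of $(\bar a,\bar\eta)$ by $O(1/\omega)$. This proves (25). ∎

**Theorem 4.4.** Let B1 and B2 hold. If B3 holds, then A1 holds for all small $\varepsilon$, and $K(t,\varepsilon)\ge0$ is uniformly bounded. If B3 fails, then A1 fails for every $\varepsilon>0$.

**Proof.** Apply Lemma 3.1 to the RDG, with the control $\Lambda_{\rm r}^{1/2}a$ and $\varepsilon=1$. By Lemma 4.3, B3 is then equivalent to (C$_0$). Now use Theorem 3.2. ∎

### 4.4 Justification of the Asymptotic Solution

The justification rests on a priori estimates that lose only a fixed power of $\varepsilon$, whatever the number of time scales.

**Lemma 4.5.** Let B1–B3 hold and let $\varepsilon$ be small. The following estimates hold on $[t,t_f]$, uniformly in $t\in[0,t_f]$.

(a) Every solution of (5) with $z(t)=z_*$ satisfies
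$$\|z\|_\infty\le c\,\varepsilon^{-1}\big(\|z_*\|+\|\alpha\|_2+\|\beta\|_G\big).\tag{26}$$

(b) For continuous $\varphi$, the problem
$$\dot X=\mathcal HX+\varphi,\qquad z(t)=z_*,\qquad p(t_f)-Fz(t_f)=p_*\tag{27}$$
has a unique solution, and $\|X\|_\infty\le c\,\varepsilon^{-3}d$, where $d=\|z_*\|+\|p_*\|+\|\varphi\|_\infty$.

**Proof.** (a) Put $\mathcal V=z^TKz$. Since $0\le K\le cI$, we have $\|Kz\|^2\le c\mathcal V$. Hence $v^TGv\le c(\mathcal V+\|\beta\|^2)$, and (6) gives
$$\dot{\mathcal V}+\varepsilon^2\|u\|^2\le c\mathcal V+\|\alpha\|^2+c\|\beta\|^2.$$
By Gronwall's inequality,
$$\|\mathcal V\|_\infty+\varepsilon^2\|u\|_2^2+\|v\|_G^2\le c\big(\|z_*\|^2+\|\alpha\|_2^2+\|\beta\|_G^2\big).$$
Now (26) follows from (1).

(b) Write $\varphi=\operatorname{col}(\varphi_1,\varphi_2)$, $\pi=p-Kz$ and $\mathcal A=A-SK$. Then (27) becomes
$$\dot\pi=-\mathcal A^T\pi+\varphi_2-K\varphi_1,\quad\pi(t_f)=p_*;\qquad \dot z=\mathcal Az-S\pi+\varphi_1,\quad z(t)=z_*.$$
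This triangular problem is uniquely solvable. By (26), the forward transition matrix of $\mathcal A$ is $O(\varepsilon^{-1})$. So $\pi$, and the contribution of $\varphi_1$ to $z$, are $O(\varepsilon^{-1}d)$. The remaining part of $z$ solves (5) with $\alpha=-\varepsilon^{-1}B^T\pi$ and $\beta=G^{-1}C^T\pi$. By (26), it is $O(\varepsilon^{-3}d)$. ∎

**Lemma 4.6.** Let B1–B3 hold and let $N\ge1$. For all small $\varepsilon$ and all $t\in[0,t_f]$, the matrix $R_N(t)$ is invertible, $\|R_N^{-1}(t)\|\le c\,\varepsilon^{-4}$, and
$$\|K(t,\varepsilon)-K_N(t,\varepsilon)\|\le c\,\varepsilon^N.\tag{28}$$

**Proof.** All estimates below are uniform in $t$.

*Step 1: replacing (8) by the decoupled system.* The functions $\tilde X=\mathcal TZ$ with $\dot Z=\Omega\Theta Z$ are exactly the solutions of the linear system with the matrix $\tilde{\mathcal H}=(\dot{\mathcal T}+\mathcal T\Omega\Theta)\mathcal T^{-1}$. By (21),
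$$\tilde{\mathcal H}-\mathcal H=\mathcal S(\dot T+T\Omega\Theta-\Omega MT)\mathcal T^{-1}=O(\varepsilon^{\rho-3}).$$
Since $\rho>6$, Lemma 4.5(b) and a Neumann series show that this system, with the boundary conditions of (27), has a unique solution $\tilde X$. Moreover,
$$\|\tilde X\|_\infty\le c\,\varepsilon^{-3}(\|z_*\|+\|p_*\|),\qquad \|\tilde X-X\|_\infty\le c\,\varepsilon^{\rho-6}\|\tilde X\|_\infty,\tag{29}$$
where $X$ solves (27) with $\varphi=0$. If $p_*=0$, then $p=Kz$, and (26) gives $\|X\|_\infty\le c\,\varepsilon^{-1}\|z_*\|$. In this case,
$$\|\tilde X\|_\infty\le c\,\varepsilon^{-1}\|z_*\|,\qquad\|\tilde X-X\|_\infty\le c\,\varepsilon^{\rho-7}\|z_*\|.\tag{30}$$

*Step 2: solving the boundary conditions.* Parametrize $Z$ by $\chi=\operatorname{col}(Z_0(t_f),Z_-(t),Z_+(t_f))$. Then $Z(t)=Y^{\rm L}\chi$ and $Z(t_f)=Y^{\rm R}\chi$. The boundary conditions read $R\chi=\operatorname{col}(z_*,p_*)$, so $R$ is invertible by Step 1. By (21), $\|\chi\|\le c\,\varepsilon^{-1}\|\tilde X\|_\infty$. With $\mathcal I=\operatorname{col}(I_{n+m},0)$, estimates (29) and (30) give
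$$R^{-1}=O(\varepsilon^{-4}),\qquad R^{-1}\mathcal I=O(\varepsilon^{-2}),\qquad K-\mathcal T_pY^{\rm L}R^{-1}\mathcal I=O(\varepsilon^{\rho-7}).\tag{31}$$

*Step 3: truncating the transition matrices.* By Taylor's formula, the truncated expansions satisfy (22) with residuals $O(\varepsilon^\rho)$. The polynomial factors in $\tau_k$ are absorbed by the exponential decay of the coefficients.

We use the following standard estimate (Flatto and Levinson, 1955). If $H(t)$ is smooth and Hurwitz on a compact interval, then for large $\omega$ the transition matrix of $\dot Z=\omega(H(t)+o(1))Z$ from $s$ to $t\ge s$ is bounded by $ce^{-c'\omega(t-s)}$ with $c'>0$. Here $o(1)$ is uniform in $t$.

Apply this estimate to the fast equations of (22), after reversing time and, for $Y_{k,-}$, transposing. Apply Gronwall's inequality to the slow equation. It follows that $Y^{\rm L}$ and $Y^{\rm R}$ are bounded and differ from $Y_N^{\rm L}$ and $Y_N^{\rm R}$ by $O(\varepsilon^\rho)$.

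Thus $R_N-R=O(\varepsilon^{\rho-1})$. By (31), $R_N$ is invertible, $R_N^{-1}=O(\varepsilon^{-4})$, and
$$(R_N^{-1}-R^{-1})\mathcal I=R_N^{-1}(R-R_N)R^{-1}\mathcal I=O(\varepsilon^{\rho-7}).$$
Since $\mathcal T_p=O(1)$ and $\rho-7=N$, estimate (28) follows from (23) and (31). ∎

## 5. Approximate-Saddle Point of the CCDG

Define
$$u_N(z,t)=-\varepsilon^{-2}B^TK_N(t,\varepsilon)z,\qquad v_N(z,t)=G^{-1}C^TK_N(t,\varepsilon)z.$$
Any pair of linear feedback controls with continuous gains is admissible.

**Theorem 5.1.** Let B1–B3 hold and let $N\ge3$. There are $\varepsilon_N>0$ and $c_N>0$ such that, for all $\varepsilon\in(0,\varepsilon_N]$ and all $z_0$,
$$\begin{aligned}
0\le J_u(u_N;z_0)-J_\varepsilon^*&\le c_N\,\varepsilon^{2N-4}\|z_0\|^2,\\
0\le J_\varepsilon^*-J_v(v_N;z_0)&\le c_N\,\varepsilon^{2N-2}\|z_0\|^2,\\
|J(u_N,v_N)-J_\varepsilon^*|&\le c_N\,\varepsilon^{2N-4}\|z_0\|^2.
\end{aligned}$$

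**Proof.** By (7), $J(u_N,v^*)\ge J_\varepsilon^*\ge J(u^*,v_N)$. This gives the two lower bounds.

Let $(u_N,v)$ be admissible. Then $\alpha=\varepsilon^{-1}B^T(K-K_N)z$. By (26) and (28),
$$\|\alpha\|_2\le c\,\varepsilon^{N-2}\big(\|z_0\|+\|\alpha\|_2+\|\beta\|_G\big).$$
Since $N\ge3$, for small $\varepsilon$ this implies $\|\alpha\|_2^2\le c\,\varepsilon^{2N-4}(\|z_0\|^2+\|\beta\|_G^2)$. Once $c\,\varepsilon^{2N-4}\le1$, identity (7) gives
$$J(u_N,v)\le J_\varepsilon^*+c\,\varepsilon^{2N-4}\|z_0\|^2.$$

Let $(u,v_N)$ be admissible. Then $\beta=G^{-1}C^T(K_N-K)z$. In the same way, $\|\beta\|_G^2\le c\,\varepsilon^{2N-2}(\|z_0\|^2+\|\alpha\|_2^2)$, and hence
$$J(u,v_N)\ge J_\varepsilon^*-c\,\varepsilon^{2N-2}\|z_0\|^2.$$
The third estimate follows from $J_v(v_N;z_0)\le J(u_N,v_N)\le J_u(u_N;z_0)$. ∎

Combining these estimates gives the approximate-saddle point inequality.

**Corollary 5.2.** Under the hypotheses of Theorem 5.1, for small $\varepsilon$ and all admissible pairs $(u_N,v)$ and $(u,v_N)$,
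$$J(u_N,v)-2c_N\varepsilon^{2N-4}\|z_0\|^2\le J(u_N,v_N)\le J(u,v_N)+2c_N\varepsilon^{2N-4}\|z_0\|^2.$$

*Remark 2.* The error bounds of GT have the form $c\,\varepsilon^2\psi(z_0,\varepsilon)$, where $\psi\ge\varepsilon^2\|z_0\|^2$ for $\varepsilon\le1$. So the pair $(u_4,v_4)$ satisfies all of them without assumption A2, and $N\ge5$ gives bounds of higher order for every $z_0\ne0$. In exchange, our controls require smoother data and more terms. The margin $7$ in $\rho=N+7$ has not been optimized.

We now turn to the value. Put $\bar K=\ell_\eta^T(0)P(0)\ell_\eta(0)$.

**Theorem 5.3.** Let B1–B3 hold. There are symmetric matrices $K^{[j]}$, independent of $\varepsilon$, such that for every $N\ge2$
$$K(0,\varepsilon)=\bar K+\sum_{j=\nu/q}^{\nu N-1}\varepsilon^{j/\nu}K^{[j]}+O(\varepsilon^N).$$
The matrix $K^{[\nu/q]}$ is positive semi-definite and non-zero. In particular, $J_\varepsilon^*$ tends to the value of the RDG with error $O(\varepsilon^{1/q})$, and this order is exact for some $z_0$.

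**Proof.** At $t=0$, the truncated matrices $Y_\pm$ are exponentially small in $\varepsilon^{-1/q}$. Since $R_N^{-1}=O(\varepsilon^{-4})$, deleting them changes (23) by an exponentially small amount. What remains is a rational function of $\mu$. By (28), it is bounded as $\mu\downarrow0$, so it is analytic at $\mu=0$. Thus $K(0,\varepsilon)$ has an expansion in non-negative powers of $\mu$ with remainder $O(\varepsilon^N)$. By uniqueness of such expansions, the coefficients are symmetric and do not depend on $N$.

By Lemmas 3.1 and 4.3, $J_0^*=z_0^T\bar Kz_0$, and $\bar v$ is the realization of the maximizer's saddle-point control in the RDG. So $\bar v$ is smooth. Now (11) and (25) give $0\le J_\varepsilon^*-J_0^*=O(\varepsilon^{1/q})$ for each $z_0$. It remains to show that $K^{[\nu/q]}\ne0$.

Take $z_0=e_{q,1}(0)\xi_*$ with $\|\xi_*\|=1$. Then $J_0^*=0$, and $J_\varepsilon^*\ge\Psi_\varepsilon(0;z_0,0)$ by (9). Let $v=0$, let $u$ be arbitrary, and put
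$$\omega=\varepsilon^{-1/q},\qquad \vartheta^2=\omega\int_0^{1/\omega}\big(\|a\|^2+\varepsilon^2\|u\|^2\big)dt.$$
On $[0,1/\omega]$, the Cauchy–Schwarz inequality gives $\int\|a\|\,dt\le\vartheta/\omega$ and $\int\|u\|\,dt\le\vartheta\omega^{q-1}$. Hence $\|z\|\le c(1+\vartheta\omega^{q-1})$ on this interval.

Integrate the equations for $\xi_{q,i}$ in (16) in the order $i=q,\dots,1$, using $\xi_{q,i}(0)=0$ for $i\ge2$. This gives
$$\|\xi_{q,i}(t)-\xi_{q,i}(0)\|\le c\,(\vartheta\omega^{i-1}+1/\omega),\qquad t\in[0,1/\omega].$$
For $i=1$ we obtain $\vartheta\ge\min_{[0,1/\omega]}\|\xi_{q,1}\|\ge1-c(\vartheta+1/\omega)$. So, for small $\varepsilon$, $\vartheta$ is bounded away from zero uniformly in $u$. Since $\Lambda_{\rm r}>0$, it follows that $J_\varepsilon^*\ge c\,\varepsilon^{1/q}$. ∎

## 6. Examples

### 6.1 A Pursuit-Evasion Game

Take the example of GT with an arbitrary horizon, and add a term $\sigma y_2$ to its first equation:
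$$\dot x=y_1+\sigma y_2+v_1,\qquad\dot y_1=y_2+u_1+v_2,\qquad\dot y_2=-y_2+u_2,$$
$$J=0.5x^2(t_f)+\int_0^{t_f}\big[6.4x^2+10y_1^2+\varepsilon^2\|u\|^2-5v_1^2-4v_2^2\big]dt.$$

For $\sigma=0$, problem (24) is the reduced problem of GT, with the solution
$$P(t)=8\tan\big(\arctan(1/16)+0.8(t_f-t)\big).$$
By Theorem 4.4, if $t_f\ge1.25\arctan16\approx1.885$, then A1 fails for every $\varepsilon>0$.

For $\sigma\ne0$, assumption A2 of GT fails. Here $q=2$, and
$$\xi_{1,1}=y_1,\qquad\xi_{2,1}=x/\sigma,\qquad\xi_{2,2}=y_2+x/\sigma,\qquad\Lambda_1=10,\qquad\Lambda_2=6.4\sigma^2.$$
The variables $\eta$ and $\zeta$ are absent. Thus Theorems 5.1 and 5.3 apply for every horizon.

At $t=0$, only the stable columns of $\mathcal T$ contribute to (23), up to exponentially small terms. Therefore
$$W^TKW=\Sigma_2\big[\operatorname{diag}(\Pi_1,\Pi_2)+O(\sqrt\varepsilon)\big]\Sigma_1^{-1},$$
where the graph of $\Pi_k$ is the stable subspace of (19):
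$$\Pi_1=\sqrt{10},\qquad \Pi_2=\begin{bmatrix}\sqrt2\,\Lambda_2^{3/4}&\Lambda_2^{1/2}\\ \Lambda_2^{1/2}&\sqrt2\,\Lambda_2^{1/4}\end{bmatrix}.$$
Consequently, for fixed $\sigma\ne0$,
$$J_\varepsilon^*=\sqrt2\,(6.4)^{3/4}\,|\sigma|^{-1/2}\,x^2(0)\,\sqrt\varepsilon+O(\varepsilon).$$
An arbitrarily small $\sigma\ne0$ thus removes the restriction on the horizon and changes the limit value from $P(0)x^2(0)$ to zero.

### 6.2 A Game with a Change of Rank

Let $C=0$, $F=0$, $z^TDz=x^2+y_1^2$, $z_0=\operatorname{col}(1,0,0)$, and
$$\dot x=e^{-1/t}y_2,\qquad\dot y_1=u_1,\qquad\dot y_2=u_2.$$
The data are smooth, but $r_2$ drops at $t=0$. On each interval $[\delta,t_f]$ with $\delta>0$, B2 holds and $\eta$ is absent. Taking $u=0$ on $[0,\delta]$ and using Lemma 4.3 gives $J_0^*\le\delta$. Hence $J_\varepsilon^*\to0$.

On the other hand, any control with $J\le1$ gives $|y_2|\le\sqrt{t_f}/\varepsilon$. For $t\le1/(2\ln(1/\varepsilon))$ we have $e^{-1/t}\le\varepsilon^2$, so $x(t)\ge1/2$ there when $\varepsilon$ is small. Therefore
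$$J_\varepsilon^*\ge\frac1{8\ln(1/\varepsilon)}.$$
The convergence is slower than any power of $\varepsilon$. So the expansion of Theorem 5.3 cannot hold for all smooth data.

## 7. Conclusions

For smooth data, the assumption that the unpenalized fast variables do not drive the slow dynamics can be replaced by constant-rank conditions. For time-invariant games it can be dropped altogether. Under these conditions, solvability of the reduced Riccati equation is necessary and sufficient for solvability of the full one at small $\varepsilon$. When it holds, the saddle point and the value can be approximated to any order. If the ranks change, Theorem 3.2 still gives a solvability criterion and the limit value, but we do not construct an asymptotic solution in that case.
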